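# THE PRIMAL-DUAL ACTIVE SET METHOD FOR ANISOTROPIC TOTAL VARIATION DENOISING: CYCLES, EXPONENTIAL RUNS, AND PSPACE-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Kunisch solved the box constrained predual of anisotropic total variation denoising by two semismooth Newton methods and observed global convergence without line search. It is shown that neither method is globally convergent. The setting is the standard difference scheme on an $N\times N$ grid, with a stabilization parameter that is zero or sufficiently small in terms of $N$, and a parameter $c$ above an absolute constant. When the methods are started at the unconstrained minimizer, deciding whether they converge on a given image is PSPACE-complete, even for a fixed finite set of gray values. Convergent runs, and also cycles, can have length $2^{\kappa N^2}$, which is optimal up to the value of $\kappa>0$. Failure is moreover typical for very large images. If Gaussian noise of fixed variance is added to any image with values in $[0,1]$, then the primal-dual active set method, started at the zero field with its associated multiplier, cycles with probability tending to one as $N\to\infty$.

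**Key words.** total variation, predual, primal-dual active set method, semismooth Newton methods, global convergence, PSPACE-completeness

**AMS subject classifications.** 49M15, 65K05, 68Q17, 90C33, 94A08

## 1. Introduction and notation

We consider the discrete anisotropic version

$$\min_u\ \tfrac12|u-f|_2^2+\beta|\nabla u|_1 \tag{1.1}$$

of the denoising model of [19], together with the problem

$$\min_p\ \tfrac12|\operatorname{div}p+f|_2^2+\tfrac\gamma2|Pp|_2^2\qquad\text{s.t. } -\beta\le p\le\beta. \tag{1.2}$$

Here $f$ is an image, $\beta>0$, $\gamma\ge0$, and $P$ is the orthogonal projection onto the divergence-free fields. For $\gamma=0$, problem (1.2) is the predual of (1.1), and the solutions are related by $u=f+\operatorname{div}p$. A small $\gamma>0$ makes $p$ unique.

Hintermüller and Kunisch [14] established this duality in function space and proposed two algorithms. Algorithm A is the primal-dual active set method for (1.2). Algorithm B is the semismooth Newton method for a smoothed and penalized version of it. They proved local superlinear convergence of both, and reported that in computations both converge globally with no line search. It is natural to look for a theorem behind this observation, since the matrix in (1.2) is very special: for $\gamma=0$ it depends only on the size of the grid.

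We show that there is no such theorem. With a suitable image as input, both algorithms carry out an arbitrary space-bounded computation. For small $\gamma$, and under the conditions on the parameter $c$ and the initialization given in section 2, this has three consequences.

- Deciding convergence is PSPACE-complete. Thus, unless NP = PSPACE, neither the convergent nor the divergent images can be characterized by certificates that are checkable in polynomial time.
- A convergent run can take a number of steps that is exponential in the number of pixels. Such a run repeats no active set before it terminates, so testing for cycles does not help.
- Algorithm A cycles on large noisy images with probability tending to one.

These are properties of the iteration. Problem (1.1) itself can be solved in polynomial time by network flow methods [4, 15].

Let us compare this with earlier work. Global convergence of the primal-dual active set method is known for unilateral problems with M-matrices and their small perturbations [13], and under diagonal dominance or conditioning assumptions [16, 17]. Cycles have been constructed for specially chosen P-matrices [3], for positive definite matrices [5], and for higher order trend filtering [12]. Growth of the iteration count under mesh refinement is studied in [18]. Recent Newton methods for total variation problems, based on other formulations, are given in [2, 9]. We know of no previous example in which Algorithm A cycles for (1.2) with $c$ large, and of no superpolynomial lower bound for it.

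The closest results in spirit concern other algorithms. Policy iteration can take exponentially many steps [6], and predicting the behavior of certain pivoting and strategy improvement rules is PSPACE-complete [1, 7]. From these papers we take the idea of making an algorithm iterate a circuit. There the circuit is built into the constraint matrix or the game. In our case the matrix is prescribed, and everything has to be encoded in the right-hand side. The logical part of our construction uses familiar tools from automata networks; see [11], and see [10] for crossing signals in the plane by time sharing.

Section 2 states the algorithms and the results. Section 3 simulates Turing machines by threshold networks in $\mathbb Z^2$. Section 4 contains the central device, by which three steps of an averaging rule produce one step of a threshold network. In section 5 this rule is realized by the algorithms on an explicit image. Section 6 completes the proofs.

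We use pixel units. Let $\Omega_N=\{1,\dots,N\}^2$, and let $E$ be the set of edges between nearest neighbors. A *field* is an antisymmetric function $p(x,y)$ on ordered pairs of neighbors. It is identified with a vector in $\mathbb R^E$ by orienting the edges in the positive coordinate directions. We set

$$\nabla u(x,y)=u(y)-u(x),\qquad \operatorname{div}p(x)=\sum_{y\sim x}p(x,y),$$

so that $\operatorname{div}=-\nabla^T$. By $L$ we denote the negative five-point Dirichlet Laplacian, acting separately on the horizontal and the vertical component of a field. It is positive definite, and in the operator norm of $\ell^\infty$

$$\|L\|_\infty\le8,\qquad \|P\|_\infty\le|E|^{1/2}\le\sqrt2\,N. \tag{1.3}$$

Finally, $\chi(x)=(-1)^{x_1+x_2}$ is the *color* of the pixel $x$.

## 2. The algorithms and the main results

A *state* is a field $s$ with values in $\{-1,0,1\}$. An edge $e$ is *active* if $s_e\ne0$ and *inactive* otherwise. For a field $w$, let $[w]$ be the state that equals $\operatorname{sign}w_e$ where $|w_e|>\beta$ and vanishes elsewhere. Fix $c>0$ and put

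$$(Q,\eta)=(\gamma P,\,0)\ \text{ for Algorithm A},\qquad (Q,\eta)=(\gamma P+c^{-1}L,\,c^{-1})\ \text{ for Algorithm B}.$$

With our discretization, the two algorithms of [14, section 4] take the following common form.

**ALGORITHMS A AND B.**

1. Choose an initial state $s$.
2. With $u=f+\operatorname{div}p$, solve for $(p,\lambda)$

$$\lambda=\nabla u-Qp,\qquad \lambda_e=0\ \text{ if } s_e=0,\qquad p_e=\beta s_e+\eta\lambda_e\ \text{ if }s_e\neq0. \tag{2.1}$$

3. Put $w_e=p_e$ on inactive edges and $w_e=\beta s_e+\lambda_e/c$ on active edges. Replace $s$ by $[w]$ and return to step 2.

System (2.1) has a unique solution, except for Algorithm A with $\gamma=0$. In that case $u$ and $\lambda$ are unique, and we take the $p$ of least norm, which is the limit as $\gamma\downarrow0$.

By step 3, an inactive edge becomes active, with the sign of $p_e$, exactly if $|p_e|>\beta$. An active edge keeps its sign if $s_e\lambda_e>0$ and becomes inactive if $-2c\beta\le s_e\lambda_e\le0$.

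There are only finitely many states, and each iterate determines the next state. Hence the iterates converge if and only if the state becomes stationary, in which case the optimality system is solved exactly. Otherwise the run enters a cycle of length greater than one.

We consider two initializations.

**(S1)** $s=[p^\flat]$, where $p^\flat$ is the unconstrained minimizer of $|\operatorname{div}p+f|_2$ of least norm. Algorithm A reaches this state in one step from $(p_0,\lambda_0)=(0,0)$.

**(S2)** For Algorithm A, $s=[\nabla f/c]$. This corresponds to $p_0=0$ with $\lambda_0=\nabla f$ computed from the first equation in (2.1), as in the convention of [14, Theorem 4.1].

If $|\nabla f|_\infty\le c\beta$, then (S2) is the zero state and leads to (S1) in one step.

**THEOREM 2.1.** *There are absolute constants $\gamma_0,c_0,\kappa,N_0>0$ and a finite set $F\subset\mathbb Q\cap[-14,14]$ with the following properties. Let $\beta>0$ and $0\le\gamma\le\gamma_0/N$. Consider Algorithm A with (S1) and $c\ge1$, or Algorithm A with (S2) and $c\ge30$, or Algorithm B with (S1) and $c\ge c_0$.*

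(i) *For every $N\ge N_0$ there is an image $f:\Omega_N\to\beta F$ on which the algorithm converges, but only after at least $2^{\kappa N^2}$ steps. There is another such image on which it enters a cycle of length at least $2^{\kappa N^2}$. The images do not depend on $\gamma$, $c$, or the choice among the three cases.*

(ii) *Fix rational $\beta$ and $c$, and let $\gamma=\gamma(N)$ be rational and computable in time polynomial in $N$, for instance $\gamma=0$. Then it is PSPACE-complete to decide whether the algorithm converges on a given image $f:\Omega_N\to\beta F$.*

Since there are fewer than $3^{2N^2}$ states, the bounds in (i) are optimal up to the value of $\kappa$.

**THEOREM 2.2.** *Let $\beta,\sigma>0$, $c\ge30$, and let $\nu\geq1$ be an integer. There are constants $C,\kappa_1,\gamma_1>0$, depending only on these quantities, such that the following holds. Let $f=f_0+\xi$, where $f_0:\Omega_N\to[0,1]$ is any deterministic image and the $\xi(x)$ are independent centered Gaussian variables of variance $\sigma^2$. Let $0\le\gamma\le\gamma_1N^{-4}$. Then, with probability at least*

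$$1-C\exp(-\kappa_1N^{2/3}),$$

*Algorithm A with (S2) does not converge, and the length of its cycle is a multiple of $12\nu$.*

*Remark 1.* We have not evaluated the constants, and our construction gives very small values of $\kappa,\kappa_1,\gamma_0,\gamma_1$. The theorems therefore do not contradict the experiments in [14], which use images of moderate size, $\gamma=10^{-3}$ in Algorithm A, and somewhat different difference operators.

## 3. Threshold networks in the lattice

A *network* is a finite directed graph whose vertices, called *sites*, carry thresholds $\theta_j\in\{1,2\}$. A *configuration* $z$ assigns $0$ or $1$ to each site, and we say that $j$ *fires* if $z_j=1$. The successor $z^+$ is defined by

$$z_j^+=1\iff \sum_{\text{arcs }(i,j)}z_i\ge\theta_j .$$

We write $z(t+1)=z(t)^+$. The zero configuration is fixed, and the network *dies* if it reaches it. A *lattice network* has its sites in $\mathbb Z^2$, and its arcs join nearest neighbors, with at most one arc for each pair.

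Let $\mathcal M$ be a fixed deterministic one-tape Turing machine that never leaves the $n$ cells occupied by its input, end markers included. A halting configuration that is not accepting is regarded as repeating forever.

**PROPOSITION 3.1.** *From an input of length $n$ one can construct in polynomial time a lattice network in a square of side at most $C_{\mathcal M}\sqrt n$, a configuration $z(0)$, and an integer $\ell\ge1$ with the following properties.*

(a) *If $\mathcal M$ has not accepted by time $t$, then $z(\ell t)$ is nonzero and determines the configuration of $\mathcal M$ at time $t$.*

(b) *If $\mathcal M$ accepts, then the network dies.*

*Proof. Step 1: a chain of modules.* Write configurations of $\mathcal M$ as words of length $n$ over a finite alphabet, the state of the machine being part of the letter under the head. The next letter at position $k$ is a function of the letters at $k-1,k,k+1$, with the obvious change at the ends.

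For each position and each letter not containing the accepting state, introduce a site, called a register, which is to fire when that letter is in that position. Its next value is a disjunction of conjunctions. Each conjunction involves one register from each of the positions $k-1,k,k+1$ that exist. Realize these formulas by sites with at most two incoming and two outgoing arcs, using threshold 2 for conjunctions and threshold 1 for disjunctions and copies. Insert copies so that all paths from registers to the next registers have the same length, at least two.

This gives $n$ modules of bounded size, with arcs only inside modules and between consecutive ones. Initially, let just the registers of the initial word fire. The network then follows $\mathcal M$ until an accepting letter appears. At that moment no register at that position fires. This condition persists and spreads to the neighboring positions in every further step of the simulation, so the network dies.

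*Step 2: a drawing with crossings.* Place the modules along a serpentine path in a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ array of squares of a fixed size. For each site reserve five consecutive columns and three consecutive rows of its square, and put the site at their center $(x,y)$. For each arc reserve one more row in the square of its tail. If the squares are large enough, we can make all reservations in each $3\times3$ group of squares distinct, by allotting rows and columns periodically.

Give each end of an arc one of the four stubs

$$(x,y)\to(x\pm1,y),\qquad (x,y)\to(x,y\pm1)\to(x\pm2,y\pm1),$$

with equal signs in the second expression. Join the ends of its two stubs vertically to its reserved row, and then to each other along that row. The arcs are now edge-disjoint lattice paths whose lengths are at most a constant $\Lambda$. Apart from common endpoints, they meet only in crossings of a horizontal with a vertical segment.

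*Step 3: removal of crossings.* For the moment we allow parallel arcs and positive integer delays on arcs. An arc with delay $k$ stands for a path of $k$ arcs whose inner sites have threshold 1.

Put a site $X$ of threshold 1 at each crossing. Let $d=1$ for the horizontal and $d=2$ for the vertical arc through it. On each of these two arcs insert sites according to the scheme

$$U\rightrightarrows V\to X\to U'\rightrightarrows V'.$$

Single arrows have delay 1, and double arrows are pairs of arcs with delays $1$ and $1+d$. The site $V'$ has threshold 2, and the others have threshold 1. If $U$ fires at time $t-2$, then $X$ fires at $t$ and $t+d$. The site $V'$ fires at time $t+d+2$ if and only if $X$ fires at both $t$ and $t+d$.

Choose the remaining delays as follows. A signal leaving the tail of an original arc at time 0 has $t=40k$ at the $k$th crossing of that arc if it passes horizontally, and $t=40k+10$ if it passes vertically. It reaches the head at time $\Pi=40(\Lambda+1)$. All delays lie between 1 and $\Pi$.

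If the original sites fire only at multiples of $\Pi$, then $X$ fires only at times congruent to $0,1,10,12$ modulo 20. Two firings at distance 1 therefore come from a horizontal signal, and two at distance 2 from a vertical one. Each signal is thus passed on once, along its own arc only. By induction, the configuration at time $\Pi t$ is the original configuration at time $t$, extended by zero.

Magnify the drawing by 20, and draw each parallel pair as the two ways around a unit square between adjacent corners. The new drawing has no crossings, and its arcs have length at most $20\Lambda$.

*Step 4: adjustment of lengths.* Magnify again by $b=320\Lambda\Pi$. Each arc now has even length at most $20\Lambda b$ and contains the image of a unit edge, a segment of length $b$. Attach a square of side $b/4$ to the middle of one such segment for each arc. These squares are disjoint and meet no other part of the drawing. By comb-shaped detours in its square, an arc can be lengthened by any even number up to $b^2/16=20\Lambda b\Pi$.

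We can therefore give every arc of delay $k$ the length $20\Lambda bk$. Declare the inner lattice points of the arcs to be sites of threshold 1, initially not firing. This multiplies all delays by the same factor and yields the required lattice network. ∎

## 4. Simulation by averaging

Fix a lattice network and put $\tau_i=(-1)^{i_1+i_2}$. Then $\tau_j=-\tau_i$ for every arc $(i,j)$. Let $K\ge30$ be a multiple of 5, to be fixed in Lemma 4.1. With intervals denoting sets of integers, we associate with each site $i$ a *tip* and a *body*,

$$\begin{aligned}
T_i&=Ki+\Big(([-7,7]\times\{0\})\cup(\{0\}\times[-7,7])\cup(\{5\}\times[1,4])\Big),\\
B_i&=Ki+\Big((\{5\}\times[5,K-10])\cup([5,K-10]\times\{10,15,\dots,K-10\})\Big).
\end{aligned}$$

A tip is a cross with a short branch, and a body is a comb attached to that branch. The *relay* $R_{ij}$ of an arc $(i,j)$ is the straight segment of $m=K-15$ pixels between the facing arms of $T_i$ and $T_j$. We have $|T_i|=33$, while $|B_i|$ is of order $K^2$. Hence

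$$|T_i|/m\to0,\qquad m/|B_i|\to0\qquad\text{as }K\to\infty. \tag{4.1}$$

Tips, bodies, and relays are called *blocks*. We translate their union $G$ into a grid $\Omega_N$, at distance at least 3 from the boundary. The pixels outside $G$ form the *background*. The *collar* of a block is the set of background pixels adjacent to it. Background pixels in no collar are *far*. The following facts are read off from the coordinates.

**(G1)** Each block induces a tree. The only edges between different blocks, called *links*, are one *body link* between $T_i$ and $B_i$ for each site, and, for each arc $(i,j)$, one *tail link* between $T_i$ and $R_{ij}$ and one *head link* between $T_j$ and $R_{ij}$.

**(G2)** The collars are disjoint, and each contains pixels of both colors. Two different collars contain adjacent pixels only if their blocks are linked.

**(G3)** Each collar pixel has a neighbor that is far or lies in the same collar.

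Give all pixels of a block $v$ the value $\omega_v$, where

$$\omega_{B_i}=-\tau_i,\qquad \omega_{R_{ij}}=2\tau_i,\qquad \omega_{T_i}=\tau_i\big(\theta_i-\tfrac12\big)\frac m{33},$$

and define signs $h_{B_i}=h_{R_{ij}}=\tau_i$.

A *pattern* declares each link to be *open* or *closed*. For a configuration $z$ we define three patterns by listing their closed links:

- $\pi_0(z)$: the body links of the sites with $z_i=0$;
- $\pi_1(z)$: all body links, and the tail links of the arcs $(i,j)$ with $z_i=1$;
- $\pi_2(z)$: all body links, and the head links of the arcs $(i,j)$ with $z_i=1$.

Blocks joined by closed links form *clusters*. In these patterns no relay has two closed links. Every cluster is therefore a tree containing at most one tip, one body, and four relays.

Let $e$ be a link between a tip and a block $v$. Open $e$, if it is closed, and call the resulting clusters at its ends the *tip side* and the *$v$ side*. Put

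$$D_e=h_v\big(\text{mean of }\omega\text{ on the }v\text{ side}-\text{mean of }\omega\text{ on the tip side}\big),$$

the means being taken over pixels. The *averaging rule* updates all links simultaneously, declaring $e$ open if and only if $D_e>0$. It is a parallel form of the pooling and splitting used in isotonic regression; cf. [12].

**LEMMA 4.1.** *There is an absolute constant $K$ such that, for every lattice network and every configuration $z$, the averaging rule maps*

$$\pi_0(z)\mapsto\pi_1(z)\mapsto\pi_2(z)\mapsto\pi_0(z^+),$$

*and $|D_e|\ge1/5$ for all links in all these patterns.*

*Proof.* Only finitely many types of sides occur, so it suffices to compute limits as $K\to\infty$. By (4.1), the mean over a side containing $B_i$ tends to $-\tau_i$. The mean over $T_i$ alone tends to $\tau_i\infty$. The mean over $T_i$ together with $k\ge1$ relays of value $\omega$ tends to $\omega+\tau_i(\theta_i-\frac12)/k$.

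For the body link of $i$ we have $D_e=-1-\tau_i\mu$, where $\mu$ is the mean on the tip side. In $\pi_0(z)$ and $\pi_1(z)$ this side consists of $T_i$ and possibly some outgoing relays. Then $\tau_i\mu>0$ and $D_e<-1$.

In $\pi_2(z)$ the tip side consists of $T_i$ and $k$ relays of value $-2\tau_i$, where $k$ is the number of firing predecessors of $i$. If $k=0$, then again $D_e<-1$. Otherwise

$$D_e\to1-\frac{\theta_i-1/2}{k}.$$

This limit is at least $1/4$ if $k\ge\theta_i$ and equals $-1/2$ if $1\le k<\theta_i$. So the body link opens exactly if $z_i^+=1$.

Now consider an arc $(i,j)$. The table lists the limits of the means on the relay side and on the tip side, in this order and both multiplied by $\tau_i$.

| pattern | tail link | head link |
|---|---|---|
| $\pi_0(z)$ | $(2,+\infty)$ if $z_i=1$; $(2,-1)$ if $z_i=0$ | $(2,-\infty)$ if $z_j=1$; $(2,1)$ if $z_j=0$ |
| $\pi_1(z)$ | $(2,-1)$ | $(-1,1)$ if $z_i=1$; $(2,1)$ if $z_i=0$ |
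| $\pi_2(z)$ | $(1,-1)$ if $z_i=1$; $(2,-1)$ if $z_i=0$ | $(2,1)$ |

The limit of $D_e$ is the first entry minus the second, and its modulus is at least 1. It is negative only when $z_i=1$, and then only for the tail link in $\pi_0(z)$ and the head link in $\pi_1(z)$. ∎

From now on $K$ is fixed. In particular, the sizes of blocks and clusters are bounded by an absolute constant.

## 5. Construction of the image

By scaling we may take $\beta=1$. Fix a lattice network and a configuration $z(0)$. We define the image through a potential,

$$f=-\operatorname{div}\nabla\Phi .$$

Then $p^\flat=\nabla\Phi$, because $\nabla\Phi$ has zero residual and is orthogonal to $\ker\operatorname{div}$.

Let $\varepsilon>0$ be a small rational number. On each block $v$, let $\Phi$ equal the constant $\varphi_v$ given by

$$\varphi_{T_i}=0,\qquad \varphi_{R_{ij}}=\tau_i(1+\varepsilon),\qquad \varphi_{B_i}=\begin{cases}\tau_i(1+\varepsilon)&\text{if }z_i(0)=1,\\ \tau_i(1-\varepsilon)&\text{if }z_i(0)=0.\end{cases}$$

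On the background let

$$\Phi(x)=\begin{cases}\varphi_v\pm(1+\varepsilon t_v^\pm)&\text{if $x$ is in the collar of $v$ and }\chi(x)=\pm1,\\ \tfrac54\chi(x)&\text{if $x$ is far,}\end{cases}$$

with numbers $t_v^\pm\ge1$ to be chosen below.

An edge with at least one endpoint in the background is called a *wall*. We claim that for every background pixel $x$

$$\chi(x)\big(\Phi(x)-\Phi(y)\big)\ \ge\ \begin{cases}1+\varepsilon&\text{for every neighbor }y,\\ 5/4&\text{for at least one neighbor }y,\end{cases} \tag{5.1}$$

provided that $\varepsilon\le1/4$. Indeed, $\chi\Phi\ge0$ on the collars, so the left-hand side is at least $5/4$ if $x$ or $y$ is far. It is at least $1+\varepsilon$ if $y\in G$, and at least 2 if $x$ and $y$ are in the same collar. If they are in the collars of different blocks $v,v'$, then these are linked by (G2), and the left-hand side is at least $2+2\varepsilon-|\varphi_v-\varphi_{v'}|\ge1+\varepsilon$. The second line of (5.1) follows from (G3).

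Put

$$q=\operatorname{sign}\nabla\Phi,\qquad g=f+\operatorname{div}q=\operatorname{div}(q-\nabla\Phi).$$

The field $q$ vanishes on the edges inside blocks. On a link directed from a tip to a block $v$ it equals $h_v$. By (5.1), $q(y,x)=\chi(x)$ whenever $x$ is in the background, and

$$\chi g\ge1/4\quad\text{on the background.} \tag{5.2}$$

Let $n_v^\pm\ge1$ be the number of edges from $v$ to collar pixels of color $\pm1$. Summing the divergence over $v$ gives

$$\sum_{x\in v}g(x)=\varepsilon\big(-n_v^+t_v^++n_v^-t_v^-+r_v\big),$$

where the integer $r_v$ comes from the links and satisfies $|r_v|\le5$. We can thus choose rational $t_v^\pm\ge1$, independent of $\varepsilon$, such that

$$\text{the mean of $g$ over each block $v$ equals }\varepsilon\omega_v. \tag{5.3}$$

The data $(n_v^\pm,r_v,|v|,\omega_v)$ range over a finite set that is independent of the network, and we make one choice for each case. Then $t_v^\pm\le C$, and $|g|\le C\varepsilon$ on $G$, with an absolute constant $C$.

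Now fix $\varepsilon$, as an absolute constant, so small that

$$\varepsilon t_v^\pm\le\tfrac1{20},\qquad \sum_{x\in\Gamma}|g(x)|\le\tfrac18\quad\text{for every cluster $\Gamma$ of every pattern }\pi_r(z). \tag{5.4}$$

Then $|\nabla\Phi|_\infty\le7/2$, and $\Phi$ takes values in a fixed finite set of rationals. Hence $f$ takes values in a fixed finite set $F\subset\mathbb Q\cap[-14,14]$.

For $r=0,1,2$, let $S_r(z)$ be the state that equals $q$ on the walls and on the open links of $\pi_r(z)$, and vanishes on all other edges. By an *exact step* we mean a step with $Q=0$ and $\eta=0$.

**PROPOSITION 5.1.** *Let $c\ge1$ and $\rho=\varepsilon/20$.*

(a) *If $|w-\nabla\Phi|_\infty\le\rho$, then $[w]=S_0(z(0))$.*

(b) *For every configuration $z$, exact steps map*

$$S_0(z)\mapsto S_1(z)\mapsto S_2(z)\mapsto S_0(z^+).$$

*This remains true if $p$ and $\lambda$ are changed by at most $\rho$ in each component before the state is updated.*

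*Proof.* We have $|\nabla\Phi|\ge1+\varepsilon$ on the walls and on the open links of $\pi_0(z(0))$. On the closed links $|\nabla\Phi|=1-\varepsilon$, and inside blocks $\nabla\Phi=0$. This proves (a).

Consider an exact step from $S_r(z)$ and write $p=q+\zeta$. The field $\zeta$ vanishes on active edges, and $u=g+\operatorname{div}\zeta$ is constant on each cluster. Hence $u=g$ on the background, and on each cluster $u$ is the mean of $g$. By (5.4), $|u|\le1/8$ on $G$.

For a wall $(y,x)$ with $x$ in the background, (5.2) gives

$$q(y,x)\lambda(y,x)=\chi(x)\big(u(x)-u(y)\big)\ge1/8 .$$

So all walls stay active with the same sign.

Let $(x,x')$ be an inactive edge. Since its cluster is a tree, removing the edge leaves two parts $\Gamma\ni x$ and $\Gamma'\ni x'$. Summing $\operatorname{div}\zeta=u-g$ over $\Gamma$, and denoting means by bars, we obtain

$$\zeta(x,x')=\sum_\Gamma(u-g)=\frac{|\Gamma||\Gamma'|}{|\Gamma|+|\Gamma'|}\,\big(\bar g_{\Gamma'}-\bar g_\Gamma\big). \tag{5.5}$$

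By (5.4), $|\zeta|\le1/4$. Thus the edges inside blocks stay inactive.

Let $e$ be a link, directed from the tip to the block $v$. If $e$ is closed, then (5.3) and (5.5) give

$$h_vp_e=1+\alpha_e\varepsilon D_e\ge\tfrac34\qquad\text{with }\alpha_e\ge\tfrac12 .$$

So $e$ becomes active with sign $h_v$ if $D_e>0$, and stays inactive if $D_e<0$. If $e$ is open, then

$$h_v\lambda_e=\varepsilon D_e\ge-\tfrac14 .$$

So $e$ keeps its sign if $D_e>0$. If $D_e<0$, it becomes inactive, because $c\ge1$.

The links therefore follow the averaging rule, and Lemma 4.1 gives the transitions. Since $|D_e|\ge1/5$, each inequality that decides an update holds with a margin of at least $\varepsilon/10>\rho$. ∎

To pass to $\gamma>0$ and to Algorithm B we need a stability estimate that does not depend on $N$.

**LEMMA 5.2.** *Let $s=S_r(z)$. Suppose that $\lambda-\nabla\operatorname{div}p=a$, that $\lambda=0$ on inactive edges, and that $p=a'$ on active edges. Then*

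$$|p|_\infty+|\lambda|_\infty\le C(|a|_\infty+|a'|_\infty)$$

*with an absolute constant $C$.*

*Proof.* After the known values $a'$ are moved to the right-hand side, the equations on inactive edges split into one system for each cluster. Its matrix is the Gram matrix of the incidence vectors of the edges of a tree, and is therefore invertible. The trees have bounded size, so only finitely many matrices occur. This bounds $p$, and the equation then bounds $\lambda$. ∎

**COROLLARY 5.3.** *There are absolute constants $\gamma_0>0$ and $c_0\geq1$ with the following property. Let $0\le\gamma\le\gamma_0/N$, and let $c\ge1$ for Algorithm A and $c\ge c_0$ for Algorithm B. Then, on the image $f$ and with (S1), the state after $3t+r$ steps is $S_r(z(t))$, for all $t\ge0$ and $r=0,1,2$. The algorithm converges if and only if the network dies.*

*Proof.* By Proposition 5.1(a), the initial state is $S_0(z(0))$. In a state $S_r(z)$, let $(p,\lambda)$ solve (2.1), and let $(p^0,\lambda^0)$ be the result of the exact step. The latter is bounded by an absolute constant, by Lemma 5.2.

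The difference satisfies the hypotheses of that lemma with $a=-Qp$ and $a'=\eta\lambda$. Hence $X=|p-p^0|_\infty+|\lambda-\lambda^0|_\infty$ obeys

$$X\le C(\|Q\|_\infty+\eta)(X+1).$$

By (1.3), $\|Q\|_\infty+\eta$ is at most $\sqrt2\gamma_0$ for Algorithm A and at most $\sqrt2\gamma_0+9/c_0$ for Algorithm B. For suitable $\gamma_0,c_0$ we get $X\le\rho$, and Proposition 5.1(b) applies at every step.

The states $S_0(0)$, $S_1(0)$, $S_2(0)$ coincide, so the run becomes stationary if the network dies. If $z\ne0$, then $S_0(z)$ and $S_1(z)$ differ on a body link. So the run does not become stationary if the network does not die. ∎

## 6. Proofs of the main results

*Proof of Theorem 2.1.* Take $\beta=1$. Our images satisfy $|\nabla f|_\infty\le28$. For $c\ge30$, initialization (S2) therefore leads to (S1) in one step, and it suffices to treat (S1).

Combine Proposition 3.1 and Corollary 5.3. For a machine $\mathcal M$ as in section 3, an input of length $n$, and any $N\ge C'_{\mathcal M}\sqrt n$, we obtain an image $f:\Omega_N\to F$ on which the algorithm converges if and only if $\mathcal M$ accepts. It is computable in time polynomial in $N$. Until $\mathcal M$ accepts, the state after $3\ell t$ steps is not stationary, and it determines the configuration of $\mathcal M$ at time $t$, since $S_0(z)$ determines $z$.

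For (i), take a machine that counts in binary from $0$ to $2^{n-2}-1$ and then accepts, and a second one that repeats this count forever. Choose $n$ proportional to $N^2$. The first run converges after at least $2^{n-2}-1$ steps. The second visits at least $2^{n-2}$ different states infinitely often, so its cycle has at least that length.

For (ii), take a machine that decides a PSPACE-complete language without leaving its input. Suitably padded true quantified Boolean formulas form such a language, because they can be evaluated in linear space; see [8, section 7.4]. The construction above is then a polynomial time reduction.

Conversely, the successor of a state can be computed exactly in polynomial time by rational linear algebra. The algorithm converges if and only if a stationary state occurs within $3^{|E|}$ steps. This can be tested while storing only the current state and a counter, so the problem is in PSPACE. ∎

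For Theorem 2.2 we show that the noise is likely to produce somewhere a very dark copy of one fixed cycling image, and that the rest of the image never interferes with this copy.

*Proof of Theorem 2.2.* After scaling we have $\beta=1$ and $0\le f_0\le b$ for a constant $b$. We again write $\sigma^2$ for the variance.

Take the lattice network formed by the boundary of a square of side $\nu$, cyclically oriented, with all thresholds 1 and one firing site. Let $f_*=-\operatorname{div}\nabla\Phi$ be the image of section 5 for this network, on a grid of fixed side $n$. The sequence

$$S_0(z(0)),\ S_1(z(0)),\ S_2(z(0)),\ S_0(z(1)),\ \dots \tag{6.1}$$

has least period $12\nu$.

*Step 1: a good window exists.* Choose $t>0$ with $16e^{-t^2/(2\sigma^2)}\le1/(16n)$, and put $H=t+c+24$. Call a connected set of pixels *bad* if the mean of $\xi$ over it is less than $-t$.

A connected set of $k$ pixels can be traversed from any of its pixels by a walk of length $2(k-1)$. So at most $16^k$ such sets contain a given pixel. By the Gaussian tail bound, the probability that one of them is bad is at most $(16n)^{-k}$.

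For an $n\times n$ window $W$ in the interior of $\Omega_N$, let $d(x)$ be the number of neighbors of $x\in W$ outside $W$. Translate $f_*$ to $W$ and put $\tilde f=f_*-d-H$. Let $k_0=\lceil N^{2/3}\rceil$, and let $\delta\in(0,1/4]$ be a constant, depending only on $n$, to be chosen in Step 3. Call $W$ *good* if

- $|f-\tilde f|\le\delta$ on $W$, and
- no bad set of at most $k_0$ pixels is disjoint from $W$ and contains a neighbor of $W$.

The two events are independent. The first has probability at least a positive constant, uniformly in $f_0$, $W$, and $N$. The second has probability at least $1-4n\sum_{k\ge1}(16n)^{-k}\ge1/2$.

Goodness depends only on the noise within distance $k_0$ of $W$. We can place $\lfloor N/(n+2k_0)\rfloor^2$ windows for which these neighborhoods are disjoint, and this number is of order $N^{4/3-2/3}=N^{2/3}$. The probability that a bad set with more than $k_0$ pixels exists anywhere is at most $N^2(16n)^{-k_0}$. Also, $|f|_2\le CN$ with probability at least $1-e^{-N^2}$, if $C$ is large.

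Thus, with the probability stated in the theorem, there is a good window $W$, no bad set has more than $k_0$ pixels, and $|f|_2\le CN$. We work on this event. Every connected set outside $W$ that contains a neighbor of $W$ then has $f$-mean at least $-t$.

*Step 2: the window remains isolated.* Direct the edges leaving $W$ outward. On $W$ we have $f\le15-H$, and at its outer neighbors $f\ge-t$. So $\nabla f>c$ on these edges, and (S2) makes them active with sign $+1$. We show that this property passes from any state $s$ to its successor.

The field $p$ in (2.1) minimizes the objective of (1.2) subject to $p=s$ on the active edges. Comparison with the field $s$ gives $\gamma|Pp|_2^2\le CN^2$, if $\gamma_1\le1$. Hence

$$|\gamma Pp|_2\le C\sqrt\gamma\,N\le C\sqrt{\gamma_1}/N. \tag{6.2}$$

Let $\Gamma$ be a connected component of the graph of inactive edges, possibly a single pixel. The mean of $u$ over $\Gamma$ equals that of $f+\operatorname{div}s$, and so differs from the mean of $f$ by at most 4. On inactive edges $\nabla u=\gamma Pp$, and a simple path has fewer than $N^2$ edges. By (6.2) and the Cauchy–Schwarz inequality, the oscillation of $u$ on $\Gamma$ is at most $C\sqrt{\gamma_1}$.

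Each component lies either in $W$ or outside it. Consequently, on every edge leaving $W$,

$$\lambda\ge(-t-4)-(19-H)-C\sqrt{\gamma_1}>0$$

for small $\gamma_1$. These edges thus stay active with sign $+1$ forever.

*Step 3: the window cycles.* On the edges inside $W$ we have $|\nabla f|\le28+1+2\delta<c$. They are therefore initially inactive. Let $\operatorname{div}_W$ be the divergence of the grid $W$. By Step 2, at every step $u=f+d+\operatorname{div}_Wp$ on $W$. Hence, on the edges inside $W$,

$$\lambda-\nabla\operatorname{div}_Wp=\nabla f_*+a,\qquad a=\nabla(f-\tilde f)-\gamma Pp,\qquad |a|_\infty\le2\delta+C\sqrt{\gamma_1}. \tag{6.3}$$

In the first step, $p$ is orthogonal to every divergence-free field supported on the edges inside $W$. For $\gamma>0$ this follows by testing (2.1) with such a field, and for $\gamma=0$ from the minimality of the norm. Thus $p-\nabla\Phi$ is a gradient on $W$, and by (6.3)

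$$-\nabla\operatorname{div}_W(p-\nabla\Phi)=a .$$

The operator $\nabla\operatorname{div}_W$ is injective on gradients, so $|p-\nabla\Phi|_\infty\le C_n|a|_\infty$ on $W$. If $\delta$ and $\gamma_1$ are small, Proposition 5.1(a) shows that the next state on $W$ is $S_0(z(0))$.

Whenever the state on $W$ is some $S_r(z)$, Lemma 5.2 and (6.3) show that $(p,\lambda)$ differs on $W$ from the exact step for $f_*$ by at most $C|a|_\infty$. This is at most $\rho$ for small $\delta$ and $\gamma_1$. By Proposition 5.1(b), the states on $W$ run through (6.1). The run therefore does not converge, and the length of its cycle is a multiple of $12\nu$. ∎

## 7. Conclusions

The predual formulation reduces total variation denoising to a quadratic program with box constraints and a fixed, highly structured matrix. We have shown that, for zero or small stabilization, this structure does not make the undamped Newton methods of [14] globally convergent. Their worst-case running time, when finite, is exponential in the number of pixels, and deciding convergence is as hard as any problem in PSPACE. For Algorithm A with initialization (S2), cycling is also the typical behavior under Gaussian noise as the image size tends to infinity.

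In this parameter range, a convergence theorem for all images must modify the iteration, and a polynomial bound requires more than a fallback upon repetition of an active set. Two questions remain open: whether Theorem 2.2 holds for $\gamma>0$ fixed independently of $N$, and at what image size failure becomes likely for customary parameter values.
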